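# A Short Proof of Relative-Error SVD via Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarlós proved that $O(k/\epsilon)$ random signed sums of the rows of a matrix $A$ span, with probability at least $1/2$, a rank-$k$ approximation with error at most $(1+\epsilon)\|A-A_k\|_F$. The usual proofs combine a bound on the smallest singular value of a random matrix with a bound for approximate matrix products. We show that neither is needed.

- We give a self-contained proof that $20k/\epsilon$ signed sums suffice. It rests on one observation: the regularized inverse Gram matrices of the sketches of $A$ and of $A-A_k$ differ by a matrix of rank at most $k$.
- The proof uses no net, no concentration inequality and no moment beyond the fourth. Hence it also covers independent rows of four-wise independent signs.

## 1 Introduction

A standard way to approximate the singular value decomposition (SVD) of a large matrix $A\in\mathbb{R}^{m\times n}$ is to form a sketch $SA$, where $S$ is a random matrix with $r$ rows, and to compute the best rank-$k$ approximation of $A$ within the row space of the sketch. This takes two passes over the data.

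The main theorem of Sarlós [16, Theorem 14] states that if $S$ has independent $\pm1$ entries, then $r=\Theta(k/\epsilon)$ rows give Frobenius error within a factor $1+\epsilon$ of the optimum with probability at least $1/2$. We prove this theorem for the same sketch and algorithm, with the same success probability and running time, and with an explicit constant (Theorem 5).

The idea is to draw one more random row and predict it from the sketch by ridge regression. We do this twice, for $A$ and for its tail $A-A_k$. The mean difference between the two costs bounds the excess error of the algorithm (Lemma 3). After a shift, the reciprocals of the two costs are diagonal entries of two matrices whose difference has rank at most $k$. By symmetry, the new row receives a $1/(r+1)$ share of the trace of this difference (Lemma 4). Hölder's inequality connects the two statements.

The remainder of this section reviews earlier proofs and records two elementary facts. Section 2 proves the two lemmas on ridge regression, and Section 3 deduces the theorem. Appendix A treats more general sketches.

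### 1.1 Comparison with previous results

Let $U_k$ hold the top $k$ left singular vectors of $A$. The proof in [16] reduces the problem to sketched least squares and then needs two estimates:

1. the smallest singular value of $SU_k/\sqrt r$ is bounded away from zero;
2. the product $U_k^TS^TS(A-A_k)/r$ is small.

The second is a variance computation. The first is the hard part, and [16] derives it from the Johnson–Lindenstrauss lemma and a union bound over a net of exponential size.

The later proofs known to us that cover sign matrices keep the first estimate; see Clarkson and Woodruff [4], the survey [18], and the related bounds of Saibaba and Międlar [15]. The net can be replaced by the lower tail theorems of Koltchinskii and Mendelson [12] or Oliveira [14], which rely on empirical process and PAC-Bayesian methods respectively. Camaño et al. [3] show that isotropy and the first estimate give a constant-factor approximation, and Townsend and Wang [17] show that these two properties alone do not give relative error. Our proof uses neither of the two estimates nor the reduction to sketched least squares. The matrix $SU_k$ never appears in it.

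For Gaussian sketches, Halko, Martinsson and Tropp [11] gave a short analysis with better constants, recently sharpened by Epperly and Webber [9]. It uses rotation invariance and the mean of an inverse Wishart matrix, and it bounds the expected relative error. No such bound holds for signs, since a sign matrix can annihilate a dominant singular vector with positive probability.

The closest work in technique is on leave-one-out arguments. Mourtada and Rosasco [13] analyze ridge regression by adding a sample and using exchangeability, and we borrow this device. Cohen et al. [5] use a similar symmetry for leverage scores. The bounds of [13] depend on the length of the sample vectors, which here would bring in $\|A\|_F$. Dereziński et al. [7] and Dereziński and Rebrova [8] study the residual projection of a sub-Gaussian sketch through rank-one updates and concentration of quadratic forms, with an accuracy governed by stable rank.

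Regularizing at a scale set by $\|A-A_k\|_F^2$ is familiar from ridge leverage scores [6]. Fact 1 below and rank bounds for differences of resolvents are standard tools of random matrix theory [2]. The step that we have not seen elsewhere is to compare $A$ with its tail under the same sketch, and to bound the excess error by the trace of the resulting difference.

### 1.2 Preliminaries

**Linear algebra and notation.** For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. Fix $A\in\mathbb{R}^{m\times n}$ and $1\le k\le\min\{m,n\}$. Let $u_1,\dots,u_k$ be the columns of $U_k$, so that $A_k=U_kU_k^TA$ is a best approximation of rank at most $k$. The *tail* $W=A-A_k$ satisfies

$$W^TU_k=0,\qquad AA^T=A_kA_k^T+WW^T. \tag{1}$$

For $S\in\mathbb{R}^{r\times m}$ let $P$ be the orthogonal projector onto the row space of $SA$. As in [16], put $\Pi_{SA,k}(A)=(AP)_k$. If the rows of $Z$ lie in this row space, then

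$$\|A-Z\|_F^2=\|A-AP\|_F^2+\|AP-Z\|_F^2 .$$

Hence $\Pi_{SA,k}(A)$ is closest to $A$ among all such $Z$ of rank at most $k$.

**Fact 1** *If $K$ is positive definite, then $\min\{z^TKz: z_i=1\}=1/(K^{-1})_{ii}$.*

PROOF: By the Cauchy–Schwarz inequality, $z_i^2\le (z^TKz)(e_i^TK^{-1}e_i)$, with equality when $z$ is a multiple of $K^{-1}e_i$. $\square$

**Random signs.** A *sign vector* or *sign matrix* has independent entries, each uniform on $\{-1,+1\}$. Scaling $S$ does not change $P$, so we do not normalize it.

**Lemma 2** *If $s$ is a sign vector and $B,C\succeq0$ are fixed, then*

$$\mathbf{E}(s^TBs)=\operatorname{tr}B,\qquad \mathbf{E}\big((s^TBs)(s^TCs)\big)\le 3\operatorname{tr}B\,\operatorname{tr}C .$$

PROOF: The first claim follows from $\mathbf{E}(ss^T)=I$. Both sides of the second are bilinear, so by the spectral theorem we may take $B=xx^T$ and $C=yy^T$. Only monomials in which every sign has even degree have nonzero mean, so

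$$\mathbf{E}\big(\langle s,x\rangle^2\langle s,y\rangle^2\big)=\|x\|_2^2\|y\|_2^2+2\langle x,y\rangle^2-2\sum_i x_i^2y_i^2\le3\|x\|_2^2\|y\|_2^2. \qquad\square$$

## 2 Ridge regression

In this section we compare the cost of ridge regression on the rows of $SA$ with its cost on the rows of $SW$. Fix $\lambda>0$. For $Y\in\{A,W\}$ and $x\in\mathbb{R}^m$ define

$$q_Y(x)=\min_{c\in\mathbb{R}^r}\Big(\|Y^T(x-S^Tc)\|_2^2+\lambda\|c\|_2^2\Big). \tag{2}$$

The minimizer $c=(\lambda I+SYY^TS^T)^{-1}SYY^Tx$ is linear in $x$. Therefore $q_Y(x)=x^TR_Yx$ for a matrix $R_Y\succeq0$ that depends on $S$. Set

$$D=R_A-R_W .$$

Our first lemma is deterministic.

**Lemma 3** *For every $S$ we have $D\succeq0$, $\operatorname{tr}R_W\le\|W\|_F^2$, and*

$$\|A-\Pi_{SA,k}(A)\|_F^2\le\|W\|_F^2+\operatorname{tr}D .$$

PROOF: By (1), $\|A^Ty\|_2\ge\|W^Ty\|_2$ for every $y$. Thus $q_A\ge q_W$, that is, $D\succeq0$.

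Choosing $c=0$ in (2) gives $q_W(x)\le\|W^Tx\|_2^2$. Hence $\operatorname{tr}R_W\le\|W\|_F^2$, and $q_W(u_j)=0$ for $j\le k$.

Dropping the penalty term in (2) gives $q_A(x)\ge\|(I-P)A^Tx\|_2^2$. As $D\succeq0$ and the $u_j$ are orthonormal,

$$\operatorname{tr}D\ge\sum_{j=1}^k u_j^TDu_j=\sum_{j=1}^k q_A(u_j)\ge\|U_k^TA(I-P)\|_F^2=\|A_k(I-P)\|_F^2 .$$

Finally, $A_kP$ has rank at most $k$ and its rows lie in the row space of $SA$. The columns of $W$ are orthogonal to those of $A_k(I-P)$, so

$$\|A-\Pi_{SA,k}(A)\|_F^2\le\|A-A_kP\|_F^2=\|W\|_F^2+\|A_k(I-P)\|_F^2 . \qquad\square$$

Next we show that the two costs are close at a new random row.

**Lemma 4** *Let $S$ be an $r\times m$ sign matrix and $s\in\mathbb{R}^m$ an independent sign vector. Then*

$$\mathbf{E}\left(\frac1{\lambda+q_W(s)}-\frac1{\lambda+q_A(s)}\right)\le\frac{k}{\lambda(r+1)} .$$

PROOF: Append $s^T$ to $S$ as a last row and call the result $\widehat S$. Define

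$$K_Y=\lambda I_{r+1}+\widehat SYY^T\widehat S^T,\qquad H=K_W^{-1}-K_A^{-1}.$$

For $z=(-c,1)$ we have $z^TK_Yz=\lambda+\lambda\|c\|_2^2+\|Y^T(s-S^Tc)\|_2^2$. By Fact 1, the last diagonal entry of $K_Y^{-1}$ is $1/(\lambda+q_Y(s))$. So the quantity to be bounded is $\mathbf{E}(H_{r+1,r+1})$.

By (1), the symmetric matrix

$$H=K_W^{-1}(K_A-K_W)K_A^{-1}=K_W^{-1}\,\widehat SA_kA_k^T\widehat S^T\,K_A^{-1}$$

has rank at most $k$. Its eigenvalues are at most $1/\lambda$, because $H\preceq K_W^{-1}\preceq I/\lambda$. Therefore

$$\operatorname{tr}H\le k/\lambda. \tag{3}$$

Permuting the rows of $\widehat S$ preserves its distribution and permutes the diagonal of $H$ in the same way. Hence the $r+1$ diagonal entries of $H$ have equal means, and (3) proves the claim. $\square$

## 3 Relative-error SVD

We now combine the two lemmas. The second and third statements below make up Theorem 14 of [16].

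**Theorem 5** *Let $A\in\mathbb{R}^{m\times n}$ have $M$ non-zero entries, and let $S$ be an $r\times m$ sign matrix.*

- *For every $\eta>0$,*
$$\Pr\Big(\|A-\Pi_{SA,k}(A)\|_F^2>(1+\eta)\|A-A_k\|_F^2\Big)\le\frac{6k}{r+1}\Big(1+\frac2\eta\Big). \tag{4}$$
- *If $0<\epsilon\le1$ and $r\ge20k/\epsilon$, then with probability at least $1/2$,*
$$\|A-\Pi_{SA,k}(A)\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{5}$$
- *The SVD of $\Pi_{SA,k}(A)$ can be found in two passes over $A$, using $O(Mr+(m+n)r^2)$ time and $O((m+n)r)$ space.*

PROOF: [Inequality 4] Take any $\tau>\|W\|_F^2$ and set $\lambda=3\tau$. With $s$ as in Lemma 4, write

$$a=\lambda+q_W(s),\qquad b=\lambda+q_A(s),\qquad d=b-a=s^TDs\ge0,\qquad \Delta=\operatorname{tr}D .$$

Let $\mathbf{E}_s$ denote expectation over $s$ with $S$ fixed. Since $\operatorname{tr}R_W\le\tau$, Lemma 2 gives

$$\mathbf{E}_s(d)=\Delta,\qquad \mathbf{E}_s(ad)\le6\tau\Delta,\qquad \mathbf{E}_s(bd)=\mathbf{E}_s(ad)+\mathbf{E}_s(d^2)\le3\Delta(2\tau+\Delta).$$

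We have $d^3=(\frac1a-\frac1b)\cdot ad\cdot bd$, and all three factors are nonnegative. Hölder's inequality with exponents $3,3,3$ yields

$$\Delta^3\le\mathbf{E}_s\Big(\frac1a-\frac1b\Big)\,\mathbf{E}_s(ad)\,\mathbf{E}_s(bd)\le18\tau\Delta^2(2\tau+\Delta)\,\mathbf{E}_s\Big(\frac1a-\frac1b\Big).$$

Thus $\Delta/(2\tau+\Delta)\le18\tau\,\mathbf{E}_s(\frac1a-\frac1b)$, which also holds trivially when $\Delta=0$. Averaging over $S$ and applying Lemma 4,

$$\mathbf{E}\Big(\frac{\Delta}{2\tau+\Delta}\Big)\le\frac{6k}{r+1}. \tag{6}$$

Let $X=\|A-\Pi_{SA,k}(A)\|_F^2-\|W\|_F^2$ be the excess error. By Lemma 3 we have $X\le\Delta$, so Markov's inequality gives

$$\Pr(X>\eta\tau)\le\Pr\Big(\frac{\Delta}{2\tau+\Delta}>\frac{\eta}{2+\eta}\Big)\le\frac{6k}{r+1}\Big(1+\frac2\eta\Big).$$

The variable $X$ does not depend on $\tau$. Letting $\tau$ decrease to $\|W\|_F^2$ proves (4), including the case $W=0$.

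[Inequality 5] Put $\eta=\epsilon(2+\epsilon)$, so that $1+\eta=(1+\epsilon)^2$. For $0<\epsilon\le1$ we have $\epsilon(1+2/\eta)=\epsilon+2/(2+\epsilon)\le5/3$. The right side of (4) is then at most $10k/(\epsilon(r+1))<1/2$.

[Time and space] The algorithm is that of [16], and dense factorizations are charged their usual cost [10].

1. In the first pass compute $SA$, in time $O((M+m+n)r)$.
2. Find a matrix $Q$ whose columns form an orthonormal basis of the row space of $SA$, in time $O(nr^2)$. Then $P=QQ^T$.
3. In the second pass compute $AQ$, in time $O((M+m)r)$.
4. Compute the SVD of $AQ$, truncate it to rank $k$, and multiply the right singular vectors by $Q$, in time $O((m+n)r^2)$.

The result is the SVD of $(AQ)_kQ^T=\Pi_{SA,k}(A)$. Every stored matrix has $O((m+n)r)$ entries. $\square$

**Remark.** The success probability can be amplified as in [16]. The squared error equals $\|A\|_F^2-\|(AQ)_k\|_F^2$. Run $\lceil\log_2(1/\delta)\rceil$ independent copies with $r=\lceil20k/\epsilon\rceil$ during the same two passes, and keep the one with the largest $\|(AQ)_k\|_F$. For $0<\delta\le1/2$ this achieves (5) with probability at least $1-\delta$ in time

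$$O\left(\Big(M\frac k\epsilon+(m+n)\frac{k^2}{\epsilon^2}\Big)\log\frac1\delta\right).$$

## 4 Conclusion

The relative-error SVD theorem follows from a rank bound, the symmetry of the rows and a fourth moment. Two questions remain about the reach of this argument. Can it be refined so that the constant in (4) approaches the one known for Gaussian sketches [9, 11]? Does it have an analogue for fast sketches whose rows are dependent, such as subsampled Hadamard transforms? Lemma 3 and inequality (3) hold for every sketch, so only the averaging over the last row would need to be replaced.

## Appendix

### A Sketches with limited independence

To save random bits, Theorem 17 of [16] uses a separate adaptive argument to allow four-wise independent signs in all but $O(k)$ rows of $S$. Our proof allows them in every row. Up to constants, the sketch size obtained below also follows from the usual analysis combined with [14]. Here it needs no additional tool.

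**Theorem 6** *Let $S\in\mathbb{R}^{r\times m}$, $r\ge2$, have independent rows, not necessarily identically distributed. Suppose that every row $s$ satisfies $\mathbf{E}\langle s,x\rangle^2=\|x\|_2^2$ and $\mathbf{E}\langle s,x\rangle^4\le\kappa\|x\|_2^4$ for all $x\in\mathbb{R}^m$. Then for every $\eta>0$,*

$$\Pr\Big(\|A-\Pi_{SA,k}(A)\|_F^2>(1+\eta)\|A-A_k\|_F^2\Big)\le\frac{2\kappa k}{r}\Big(1+\frac2\eta\Big).$$

PROOF: The Cauchy–Schwarz inequality gives $\mathbf{E}(\langle s,x\rangle^2\langle s,y\rangle^2)\le\kappa\|x\|_2^2\|y\|_2^2$. So Lemma 2 holds for each row, with $\kappa$ in place of $3$.

Take $\tau>\|W\|_F^2$ and $\lambda=\kappa\tau$, and form $H$ as in Lemma 4 with $S$ in place of $\widehat S$. By (3) there is a fixed index $i$ with $\mathbf{E}(H_{ii})\le k/(\lambda r)$. Let $s^T$ be row $i$ of $S$, and let $S'$ consist of the other rows. Define $a,b,d,\Delta$ as in Theorem 5, using $S'$ and $s$.

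By Fact 1, $H_{ii}=\frac1a-\frac1b$. Since $s$ is independent of $S'$, we have $\mathbf{E}_s(d)=\Delta$, $\mathbf{E}_s(ad)\le2\kappa\tau\Delta$ and $\mathbf{E}_s(bd)\le\kappa\Delta(2\tau+\Delta)$. In place of (6), Hölder's inequality now gives

$$\mathbf{E}\Big(\frac{\Delta}{2\tau+\Delta}\Big)\le2\kappa^2\tau\,\mathbf{E}(H_{ii})\le\frac{2\kappa k}{r}.$$

The row space of $SA$ contains that of $S'A$, so by Lemma 3 the excess error of $S$ is at most $\Delta$. Apply Markov's inequality and let $\tau$ decrease to $\|W\|_F^2$ as before. $\square$

**Remark.** The computation in Lemma 2 involves at most four signs at a time, so four-wise independent signs satisfy the hypothesis with $\kappa=3$. Hence (5) holds with probability at least $1/2$ for $r\ge20k/\epsilon$ independent rows of this kind. Each such row can be generated from $O(\log m)$ random bits [1], so $O((k/\epsilon)\log m)$ bits suffice in total.
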